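# Learning Deep Single-Input Tanh Networks With Noisy Inputs: A Nearly Root-N Rate for Almost All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** — When the training inputs of a neural network are noisy, both least squares and the Errors-In-Variables cost function leave a bias. Deconvolution removes it, but in general very slowly. This paper studies single-input tanh networks of any fixed depth and width, with bounded weights, measured twice at each of $N$ unknown, persistently exciting inputs. The noise has either one unknown law with zero mean and finite variance, or a Gaussian law with an unknown bounded covariance for each sample. We give a cost function whose global minimizer is strongly consistent for every such network, and has uniform error $N^{-1/2+o(1)}$ for almost all weights. For Gaussian noise, depth decides whether the $o(1)$ is needed. One hidden layer permits the rate $N^{-1/2}$. With two or more, near almost every network, every estimator loses a factor of at least $\exp((\log N)^\beta)$, for each $\beta<1/3$, in the worst case over input densities.

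**Keywords** — Neural Network Identification, Errors-In-Variables, Convergence rates, Holomorphic extension

## I. INTRODUCTION

Identifying a system from measurements requires a model and a cost function. When the model is a Neural Network (NN) and its inputs are measured with noise, three questions arise.

1) Does the error vanish as the number of samples $N$ grows, with the noise level and the number of repetitions fixed?
2) Can it vanish about as fast as with exact inputs, that is, like $N^{-1/2}$?
3) Does the answer depend on the architecture?

Van Gorp, Schoukens and Pintelon [16] showed that least squares fails the first test. They proposed an Errors-In-Variables (EIV) cost function, which treats the true inputs as additional unknowns and takes its weights from repeated measurements. They proved consistency for a linearized version, and noted that a bias remains for the NN itself. Later NN methods, such as the variational method of [6], were assessed numerically.

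The statistical literature gives slow rates for general functions. With Gaussian noise, the optimal rates over Hölder classes are logarithmic [3]. For parametric models, the bounds of Butucea and Taupin [1] give $\exp(-c\sqrt{\log N})$ when the weighted regression function is only analytic in a strip. They reach $N^{-1/2}$ when a weight turns it into a suitable entire function, and they ask whether this rate is always attainable. Root-$N$ results are also known for repeated measurements under conditions that tie the smoothness of the model to the distributions involved [13], and for algebraic sets under known Gaussian noise [5]. Under Gaussian noise, exactly unbiased estimating equations come from entire functions [14]. A generic tanh network with two or more hidden layers has essential singularities in the complex plane [4], and we shall see that no nonzero entire function vanishes on its graph.

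This paper answers the three questions for Single Input Single Output (SISO) tanh networks, under the noise and excitation assumptions of Section II. With $L$ hidden layers and two measurements per sample, almost every network can be learned with error at most

$$N^{-1/2}\exp\big((\log N)^{\gamma}\big),\qquad\text{for any }\gamma>\gamma_L:=\frac{2L}{2L+1}. \tag{1}$$

For $L\ge2$ and Gaussian noise, a factor of this form is necessary.

The proof rests on an estimating equation that is only approximately unbiased and is strongly nonlinear in the output. It need not represent the network at complex inputs where the output is very large. A Brownian motion argument shows that such inputs screen the singularities of all inner layers. The Ohsawa–Takegoshi theorem [9] then produces the equation. Harmonic measure was used in a related way in [2] to study pluripolar hulls of graphs.

Section II states the problem, and Section III gives the lower bound. Section IV introduces the cost function and the main theorem. Section V constructs the estimating equation. Section VI treats one hidden layer and known noise. The longer proofs are in the appendix.

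## II. PROBLEM STATEMENT

Fix a fully connected architecture with $L\ge1$ hidden layers:

$$h^0=u,\qquad a^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\tanh a^\ell,\qquad f_\theta(u)=a^{L+1}\in\mathbb R. \tag{2}$$

The vector $\theta$ of weights and biases lies in a cube $\Theta=[-w_0,w_0]^P$. "Almost every" refers to Lebesgue measure on $\Theta$. The inputs lie in $I=[-1,1]$, and $\|\cdot\|$ is the supremum norm on $I$. Since different parameters can give the same function, we measure errors in this norm.

Put $x(\theta,u)=(u,f_\theta(u))$. Choose $r_0\ge1$ so that all these points lie in $X=\{x\in I\times\mathbb R:|x|\le r_0\}$. The true network is $f^*=f_{\theta^*}$ with $\theta^*\in\Theta$. The true inputs $u_{0,k}\in I$ are unknown constants. We observe

$$x_k^{[i]}=x(\theta^*,u_{0,k})+n_k^{[i]},\qquad k=1,\dots,N,\quad i=1,2. \tag{3}$$

*Assumption 1:* The noise vectors $n_k^{[i]}\in\mathbb R^2$ are independent, have zero mean, and satisfy $E|n_k^{[i]}|^2\le\sigma^2$. In addition, one of the following holds.

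(a) They have a common law.

(b) Both $n_k^{[1]}$ and $n_k^{[2]}$ are Gaussian with covariance $\Sigma_k$, which may change with $k$. $\square$

The estimator is told whether (a) or (b) holds. It does not know the law, the $\Sigma_k$, or $\sigma$. Input and output noise may be correlated.

By compactness there is an open rectangle $V\subset\mathbb C$ containing $I$ such that all $h^\ell_j$ are holomorphic, and bounded by 2, on a complex neighbourhood of $\Theta\times\overline V$. Let $\mathcal D$ be the set of normalized differences $(f_\theta-f_{\theta'})/\|f_\theta-f_{\theta'}\|$, where $\theta,\theta'\in\Theta$ and $f_\theta\ne f_{\theta'}$. The next lemma is a known property of analytic families; compare [12].

*Lemma 1:* The family $\mathcal D$ is uniformly bounded on $V$. There is an integer $n_*$, depending only on the architecture and $w_0$, with the following property. For every $c>0$ there is $c'>0$ such that $\max_i|D(u_i)|\ge c'$ whenever $D\in\mathcal D$ and $u_1,\dots,u_{n_*}\in I$ have mutual distances at least $c$.

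*Proof:* See appendix. $\square$

*Assumption 2:* For a fixed $c_e>0$, there are $n_*$ subintervals of $I$, at mutual distances at least $c_e$, each containing at least $c_eN$ of the true inputs. In almost sure statements, the inputs form one infinite sequence and this holds for all large $N$. $\square$

We write $\mathbb B(R)=\{(u,v)\in\mathbb C^2:|u|,|v|<R\}$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the architecture, $w_0$, $\sigma$ and $c_e$.

## III. ON THE ROOT-N RATE FOR DEEP NETWORKS

Under Gaussian noise, the mean of an estimating function is an entire function $G(u,v)$ of the noiseless point. The estimating equation is unbiased when $G$ vanishes on the graph of the network. For a deep network, a function that is small on the graph must be small nearby as well.

*Lemma 2:* Let $L\ge2$. For almost every $\theta$ there is $R_0>r_0+2$ such that the following holds for every $0<\beta<1/3$ and all sufficiently large $t$. If $G$ is holomorphic on $\mathbb B(R_0)$, $|G|\le1$, and $|G(u,f_\theta(u))|\le e^{-t}$ on $I$, then $|G|\le\exp(-t^\beta)$ on $\mathbb B(r_0+2)$.

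*Proof:* See appendix. $\square$

In particular, no nonzero entire function vanishes on the graph. Convex duality, used as in [10], turns this into a bound for all estimators.

*Theorem 1:* Let $L\ge2$. Suppose that each sample is measured a fixed number $M\ge1$ of times, with independent Gaussian noise of known covariance $s^2\,\mathrm{Id}$, $s>0$. Let $0<\beta<1/3$ and

$$\delta_N=N^{-1/2}\exp\big((\log N)^\beta\big).$$

For almost every $\theta^*$ there are densities $\pi_N$ on $I$, with $1/4\le\pi_N\le3/4$, such that the total variation distance between the laws of the data in the following two cases tends to zero:

- the network is $f^*$, and the inputs are drawn independently from $\pi_N$;
- the network is $f^*+\delta_N$, and the inputs are independent and uniform on $I$.

Hence, in one of the two cases, any estimator has error at least $\delta_N/2$ with probability at least $1/2-o(1)$.

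*Proof:* See appendix. $\square$

The two networks differ only in the output bias. The question of [1], read uniformly over input densities and nearby parameters, therefore has a negative answer even for this one-parameter model.

## IV. A LOW-FREQUENCY ERRORS-IN-VARIABLES COST FUNCTION

Under Assumption 1(a), put $p_k=x_k^{[1]}$ and $q_k=x_k^{[2]}$. Under Assumption 1(b), put

$$p_k=q_k=\tfrac12\big(x_k^{[1]}+x_k^{[2]}\big)+\tfrac{\mathrm i}2\big(x_k^{[1]}-x_k^{[2]}\big).$$

The first choice uses Kotlarski's identity [7], as in [13]. The second is the complex-variable correction of [15].

*Definition:* For $\theta\in\Theta$ and $u_1,\dots,u_N\in I$, let

$$K_N=\int_{[-1,1]^2}\Big|\frac1{N^2}\sum_{k,l=1}^N\big(x(\theta,u_l)-q_k\big)\,e^{\mathrm i\xi\cdot(p_k+x(\theta,u_l))}\Big|^2d\xi. \tag{4}$$

Let $(\hat\theta,\hat u_1,\dots,\hat u_N)$ be a measurable global minimizer, and put $\hat f=f_{\hat\theta}$. $\square$

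The unknowns are the same as in [16]. There is no bandwidth, and no variance has to be estimated.

Let $\mu_0$ and $\hat\mu$ be the empirical measures of the points $x(\theta^*,u_{0,k})$ and $x(\hat\theta,\hat u_k)$. Put $\rho=1/(4\sigma+4r_0)$. For probability measures $\mu,\mu_0$ on $X$ with characteristic functions $\Phi,\Phi_0$, define

$$d(\mu,\mu_0)=\|\Phi_0\nabla\Phi-\Phi\nabla\Phi_0\|_{L^2([-\rho,\rho]^2)}.$$

*Lemma 3:* Under Assumption 1, $E\,d(\hat\mu,\mu_0)^2\le C/N$, and $d(\hat\mu,\mu_0)=o(N^{-1/2}\log N)$ almost surely.

*Proof:* See appendix. $\square$

*Lemma 4:* For every integer $t\ge C$ and every bounded holomorphic function $H$ on $\mathbb B(t^3)$,

$$\Big|\int H\,d(\mu-\mu_0)\Big|\le Ct^2\big(d(\mu,\mu_0)+e^{-t}\big)\sup_{\mathbb B(t^3)}|H|. \tag{5}$$

*Proof:* See appendix. $\square$

Apply (5) to a polynomial, taking first $t$ large and then $d$ small. By the Weierstrass theorem, $\int H\,d(\mu-\mu_0)\to0$ as $d\to0$, uniformly for $H$ in any compact subset of $C(X)$. Lemma 1 shows that $\mathcal D$ is relatively compact in $C(I)$. With Assumption 2, it also bounds $\int D^2d\mu_0$ from below. So there are $d_0,c_1>0$ such that

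$$d(\mu,\mu_0)\le d_0\quad\Longrightarrow\quad\int D(u)^2\,d\mu\ge c_1\quad\text{for all }D\in\mathcal D. \tag{6}$$

*Theorem 2:* Under Assumptions 1 and 2, $\|\hat f-f^*\|\to0$ almost surely, for every $\theta^*\in\Theta$.

*Proof:* By Lemma 3 and (6), for large $N$,

$$c_1\|\hat f-f^*\|^2\le\int(v-f^*(u))^2\,d(\hat\mu-\mu_0),$$

and the right side tends to zero. $\square$

The main result gives the rate.

*Theorem 3:* For almost every $\theta^*\in\Theta$ the following holds. Let $\gamma>\gamma_L$. Under Assumptions 1 and 2,

$$\big(E\|\hat f-f^*\|^2\big)^{1/2}\le N^{-1/2}\exp\big((\log N)^\gamma\big)\qquad\text{for all }N\ge N_0. \tag{7}$$

Almost surely, $\|\hat f-f^*\|$ obeys the same bound for all large $N$.

The exceptional set does not depend on the inputs or the noise, and it places no restriction on the output bias. The threshold $N_0$ depends on $\gamma$ and $\theta^*$, but not on the output bias. It depends on the inputs and the noise only through $c_e$ and $\sigma$.

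*Proof:* See appendix. $\square$

The inputs in Theorem 1 satisfy Assumption 2, for a fixed $c_e$, outside an event of exponentially small probability. Thus for $M\ge2$, Theorem 3 applies uniformly to both cases of Theorem 1. The two theorems bound the same problem from above and below.

## V. CONSTRUCTION OF AN APPROXIMATE ESTIMATING EQUATION

Continue the network to complex $u$, and put

$$m_\ell(u)=\max_{0\le i\le\ell}|h^i(u)|_\infty.$$

We set $m_\ell(u)=\infty$ if one of the first $\ell$ layers meets a pole at $u$. By induction, $m_\ell:\mathbb C\to[0,\infty]$ is continuous, and is infinite only on a closed countable set. Indeed, $\{m_{\ell-1}<\infty\}$ is then open and connected, and each $\cosh a_j^\ell$ is holomorphic there and nonzero at $0$. The sets $\{m_\ell\le K\}$ are compact.

The first lemma bounds the price of cutting away the region where an inner activation is large. Here $\Delta$ is the Laplacian, and the integrals are with respect to area.

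*Lemma 5:* Let $\theta\in\Theta$, $0\le\ell<L$ and $K\ge2$. There is a smooth function $\chi_{\ell,K}:\mathbb C\to[0,1]$, equal to 1 on $\{m_\ell\le K\}$ and to 0 on $\{m_\ell\ge2K\}$, with

$$\int|\Delta\chi_{\ell,K}|\le CK^\ell. \tag{8}$$

If $a=a_j^{\ell+1}$ and $1\le s\le K$, then $\psi=\log(s^2|\cosh a|^2+|\sinh a|^2)$ is smooth and subharmonic on $\{m_\ell<\infty\}$, and

$$\int\chi_{\ell,K}\,\Delta\psi\le CK^{\ell+1}. \tag{9}$$

*Proof:* See appendix. $\square$

For large $t$, set

$$K=t^{2/(2L+1)},\qquad R=4t^3,\qquad m=m_{L-1}. \tag{10}$$

Start a planar Brownian motion $Z$ at $0$. Stop it at the first time $T$ at which $m(Z)=K$ or $|h^L(Z)|_\infty=t^4$. Let $\omega$ be the law of $Z_T$ for the given $\theta$, and define the compact set

$$F=\{u:\ m(u)\le K,\quad |h^L(u)|_\infty=t^4,\quad |f_\theta(u)-b^{L+1}|\ge3R\}. \tag{11}$$

Over $F$, the graph of the network lies outside $\mathbb B(R)$. The second lemma says that the motion nearly always stops there.

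*Lemma 6:* For almost every $\theta$, and all sufficiently large $t\in\{2,4,8,\dots\}$,

$$\omega(F^c)\le K^{-1/2}\log^3t. \tag{12}$$

*Proof:* See appendix. $\square$

Condition (12) does not involve the output bias. It is the only property of $\theta^*$ that Theorem 3 uses.

*Theorem 4:* Let $t\ge C$, suppose that $\theta$ satisfies (12), and put $\kappa=t^{\gamma_L}\log^5t$. For every $u_0\in I$ there is a holomorphic function $G$ on $\mathbb B(R)$ with

$$G(u_0,v)=v-f_\theta(u_0),\qquad |G|\le e^\kappa\ \text{ on }\mathbb B(R/2),\qquad |G(u,f_\theta(u))|\le e^{\kappa-t}\ \text{ on }I. \tag{13}$$

*Proof:* See appendix. $\square$

Since $\kappa=o(t)$, a bias of about $e^{-t}$ costs only a factor $e^{o(t)}$ in size. Taking $t$ near $\log N$ leads to (1).

## VI. REDUCED MODELS

With one hidden layer the denominators can be cleared exactly, as with the parameter-dependent weights of [1]. We record the consequence because it completes the comparison of depths.

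*Theorem 5:* Let $L=1$. Under Assumptions 1(b) and 2, there is an estimator with $E\|\hat f-f^*\|^2\le C/N$ for every $\theta^*\in\Theta$.

*Proof:* See appendix. $\square$

If the noise vectors are independent with a known common law, one measurement per sample suffices and no moment condition is needed. Let $\Psi$ be the characteristic function of the noise, and choose $\rho\le1$ so that $|\Psi|\ge1/2$ on $[-\rho,\rho]^2$. Minimize the $L^2$ distance on this square between $N^{-1}\sum_l e^{\mathrm i\xi\cdot x(\theta,u_l)}$ and $(N\Psi)^{-1}\sum_ke^{\mathrm i\xi\cdot x_k^{[1]}}$. The proofs of Lemmas 3 and 4 apply directly to $d=\|\Phi-\Phi_0\|_{L^2}$. Theorems 2 and 3 follow, with constants that now depend on $\rho$.

## VII. CONCLUSION

Under Assumptions 1 and 2, two measurements per sample remove the asymptotic bias for every SISO tanh network. For almost all weights they also preserve the exponent $1/2$ of noiseless-input learning, at every depth. Under Gaussian noise, the exact root-$N$ rate is available with one hidden layer and is generically lost with two.

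The results concern a correctly specified, fixed architecture and a global minimizer. They give no bound on training time or on $N_0$. Three questions remain open: the best exponent of $\log N$ in (1), which lies between $1/3$ and $\gamma_L$ for $L\ge2$; the rate at the exceptional weights; and the case of several inputs.

## VIII. APPENDIX

We use standard potential theory as in [11], and classical polynomial inequalities as in [8].

### *Proof of Lemma 1*

Put $Y(\theta,\theta',u)=f_\theta(u)-f_{\theta'}(u)$. The ring of holomorphic germs at a point of $\Theta^2\times\overline V$ is Noetherian. So near that point, for some $n$,

$$\partial_u^nY=\sum_{j<n}c_j\,\partial_u^jY$$

with holomorphic coefficients $c_j$. Differentiation gives such a relation for every larger $n$.

A finite cover now gives one $n$ for which $J=(Y,\dots,\partial_u^{n-1}Y)$ satisfies $|\partial_uJ|\le C|J|$ on $\Theta^2\times\overline V$. By Gronwall's inequality, $|J(u)|\le C|J(0)|$ on $V$.

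The functions $Y/|J(0)|$, for $f_\theta\ne f_{\theta'}$, therefore form a bounded family on $V$. No limit of this family vanishes identically, since its jet at $0$ has norm one. By Montel's theorem and the identity theorem, their norms on $I$ are bounded below. Hence $\mathcal D$ is bounded on $V$.

The closure of $\mathcal D$ is compact for locally uniform convergence, and its members have norm one on $I$. By Hurwitz's theorem they all have fewer than $n_*$ zeros in $I$, for some $n_*$. Compactness then gives $c'$. $\square$

### *Proof of Lemma 2*

Constants in this proof may depend on $\theta$. We may assume that all weights are nonzero and that the numbers $|W^L_{i1}|$ are distinct. Write $f=f_\theta$.

*A simple pole.* For almost every $\theta$ and each $1\le\ell<L$, we claim that there is a point $p_\ell$ such that $m_{\ell-1}(p_\ell)<\infty$, $h_1^\ell$ has a simple pole at $p_\ell$, and the other $h^\ell_j$ are finite there.

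The function $a_1^1$ is affine and nonconstant. For $\ell>1$, $a_1^\ell$ has a simple pole at $p_{\ell-1}$, so it maps a small punctured disc conformally onto a neighbourhood of infinity. In both cases $a_1^\ell$ equals an odd multiple of $\mathrm i\pi/2$ at some point $p_\ell$, where its derivative is nonzero and $m_{\ell-1}$ is finite.

This point does not depend on the biases $b_j^\ell$, $j\ge2$. For all but one value of each such bias, $\operatorname{Re}a_j^\ell(p_\ell)\ne0$. The existence of $p_\ell$ is an open condition on $\theta$, so Fubini's theorem proves the claim.

*A half-plane in the graph.* Near $p_{L-1}$, use the coordinate $z=h_1^{L-1}(u)$. Then $u$ is a conformal function of $1/z$ near $0$, and $a_i^L=w_iz+O(1)$. Since tanh is odd, we may change signs and relabel so that $0<w_1<w_2<\cdots$.

Let $\alpha_i$ be the output weights, and put $v_*=b^{L+1}-\sum_i\alpha_i$. Uniformly as $\operatorname{Re}z\to-\infty$,

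$$f=v_*+2\alpha_1e^{2a_1^L}(1+o(1)).$$

So on a left half-plane $f=v_*+e^{\zeta(z)}$, where $\zeta(z)-2w_1z$ is bounded and holomorphic. On a smaller half-plane, Cauchy's estimate gives $|\zeta'-2w_1|\le w_1$. There $\zeta$ is bi-Lipschitz, and by Rouché's theorem its image contains a left half-plane $\Pi\subset\{\operatorname{Re}\zeta<-1\}$. Inverting gives a bounded holomorphic map $u(\zeta)$ on $\Pi$, with $m_L(u(\zeta))<\infty$ and

$$f(u(\zeta))=v_*+e^\zeta,\qquad |u(\zeta_1)-u(\zeta_2)|\ge c\,\frac{|\zeta_1-\zeta_2|}{|\zeta_1\zeta_2|}. \tag{14}$$

*Propagation of smallness.* Fix a closed disc $E\subset\Pi$, and a connected open set $\Omega$ that is relatively compact in $\{m_L<\infty\}$ and contains $I\cup u(E)$. Choose $R_0$ so that $\mathbb B(R_0/8)$ contains $\mathbb B(r_0+2)$ and the graph of $f$ over $\Omega\cup u(\Pi)$.

The two-constants theorem in $\Omega$ gives $|G(u,f(u))|\le e^{-ct}$ on $u(E)$. For $\zeta\in E$ and $0\le j<n$, the Green function of $\Pi$ with pole at the centre of $E$ is at least $c/n^2$ at $\zeta+2\pi\mathrm ij$. Put $u_j=u(\zeta+2\pi\mathrm ij)$ and $v=v_*+e^\zeta$. The maximum principle in $\Pi\setminus E$ gives

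$$|G(u_j,v)|\le e^{-ct/n^2}.$$

By (14), the $u_j$ are separated by $c/n^2$. Interpolate $G(\cdot,v)$ at these points, and use Hermite's remainder formula on the circle of radius $R_0/2$. For $|u|\le R_0/8$ this gives

$$|G(u,v)|\le C(2/3)^n+n(Cn^2)^ne^{-ct/n^2}.$$

Take $n=\lceil t^{\beta'}\rceil$ with $\beta<\beta'<1/3$. The right side is then at most $e^{-cn}$. As $\zeta$ ranges over $E$, the values $v$ cover a fixed disc. The two-constants theorem in $v$ extends the bound, with a smaller $c$, to $\mathbb B(R_0/8)$. $\square$

### *Proof of Theorem 1*

Constants may depend on $\theta^*$, $s$ and $M$. The sample means of the repetitions are sufficient. Let $\phi$ be the Gaussian density of their noise, and put

$$P_{\pi,\delta}(x)=\int_I\phi\big(x-(u,f^*(u)+\delta)\big)\pi(u)\,du,\qquad P_0=P_{1/2,0}.$$

Let $\mathcal H$ be the set of real functions $h$ on $I$ with $|h|\le1/4$ and $\int h=0$. Fix $\beta<\beta'<1/3$. We claim that, for small $\delta>0$,

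$$\min_{h\in\mathcal H}\|P_{1/2,\delta}-P_{1/2+h,0}\|_{L^2(dx/P_0)}\le\delta\exp\big(-(\log(1/\delta))^{\beta'}\big). \tag{15}$$

For real $\psi$ with $\int\psi^2P_0\le1$, put $G(z)=\int\psi(x)\phi(x-z)\,dx$. We have $P_0(x)\ge c\exp(-M(|x|+r_0)^2/2s^2)$. The Cauchy–Schwarz inequality then shows that $G$ is entire, and bounded on $\mathbb B(R_0)$ uniformly in $\psi$.

Both $\mathcal H$ and the set of admissible $\psi$ are convex and weakly compact. By the minimax theorem, the left side of (15) equals

$$\max_\psi\min_{h\in\mathcal H}\int_I\Big\{\tfrac12\big[G(u,f^*+\delta)-G(u,f^*)\big]-h\,G(u,f^*)\Big\}du.$$

Subtract from $G$ a median of $u\mapsto G(u,f^*(u))$, which does not change the integral. The inner minimum is then at most

$$\delta\sup_{\mathbb B(r_0+1)}|\partial_vG|-\tfrac14\int_I|G(u,f^*(u))|\,du. \tag{16}$$

If (16) is positive, the last integral is at most $C\delta$. Its integrand is uniformly Lipschitz, so it is at most $C\sqrt\delta$ everywhere on $I$. Apply Lemma 2 to $G/C$, with $t=\frac13\log(1/\delta)$ and an exponent between $\beta'$ and $1/3$. Cauchy's estimate for $\partial_vG$ then proves (15).

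Let $\pi_N=1/2+h$, where $h$ is a minimizer for $\delta=\delta_N$. Since $P_{\pi_N,0}\ge P_0/2$, the $\chi^2$ divergence of $P_{1/2,\delta_N}$ from $P_{\pi_N,0}$ is $o(1/N)$. For $N$ samples it equals $(1+o(1/N))^N-1$, which tends to zero. So does the total variation distance. The last assertion follows because the two networks are at distance $\delta_N$. $\square$

### *Proof of Lemma 3*

In case (a), let $\Psi$ be the characteristic function of the noise. In case (b), let $\Psi=1$. In both cases $|\Psi|\ge1/2$ on $[-\rho,\rho]^2$. Define $e_0,e_1$ by

$$S_0:=\frac1N\sum_ke^{\mathrm i\xi\cdot p_k}=\Psi\Phi_0+e_0,\qquad S_1:=\frac1N\sum_k\mathrm iq_ke^{\mathrm i\xi\cdot p_k}=\Psi\nabla\Phi_0+e_1.$$

Both errors have zero mean. In case (a), this follows from the independence of $p_k$ and $q_k$. In case (b), the noise in $p_k$ has independent real and imaginary parts with law $\mathcal N(0,\Sigma_k/2)$. Hence $Ee^{\mathrm i\xi\cdot p_k}=e^{\mathrm i\xi\cdot x(\theta^*,u_{0,k})}$ for all $\xi\in\mathbb C^2$, and we may differentiate in $\xi$.

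Use the norm of $L^2([-1,1]^2)$, and put $\eta=r_0\|e_0\|_2+\|e_1\|_2$. Each $e_i$ is an average of independent centred vectors $Y_k$ in a Hilbert space, with bounded second moments. Thus $E\eta^2\le C/N$. The series $\sum_{k\ge2}Y_k/(\sqrt k\log k)$ converges almost surely, so Kronecker's lemma gives $\eta=o(N^{-1/2}\log N)$.

For a candidate whose points have empirical characteristic function $\Phi$,

$$K_N^{1/2}=\|S_0\nabla\Phi-S_1\Phi\|_2=\|\Psi(\Phi_0\nabla\Phi-\Phi\nabla\Phi_0)+e_0\nabla\Phi-e_1\Phi\|_2.$$

At the true values this is at most $\eta$. At the minimizer, the term containing $\Psi$ therefore has norm at most $2\eta$. Hence $d(\hat\mu,\mu_0)\le4\eta$. $\square$

### *Proof of Lemma 4*

The functions $\Phi-\Phi_0$ and $Y=\Phi_0\nabla\Phi-\Phi\nabla\Phi_0$ are Fourier transforms of measures with uniformly bounded support and variation. On $[-\rho,\rho]^2$ they differ from their Taylor polynomials of degree $t$ by at most $e^{-t}$, once $t\ge C$.

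For polynomials of degree $t$ on this square, Nikolskii's inequality bounds the supremum by $Ct^2$ times the $L^2$ norm. Hence $\sup|Y|\le C\varepsilon$, where $\varepsilon=t^2(d+e^{-t})$. On the square we have $|\Phi_0|\ge1/2$ and $\nabla(\Phi/\Phi_0)=Y/\Phi_0^2$. Since $\Phi(0)=\Phi_0(0)$, it follows that $\sup|\Phi-\Phi_0|\le C\varepsilon$.

Apply Markov's derivative inequality repeatedly to the Taylor polynomial of $\Phi-\Phi_0$. This gives

$$\Big|\int x^\alpha\,d(\mu-\mu_0)\Big|\le C\varepsilon\,(t^2/\rho)^{|\alpha|}\qquad(|\alpha|\le t).$$

For $|\alpha|>t$, use the bound $2r_0^{|\alpha|}$. The Taylor coefficients of $H$ are at most $t^{-3|\alpha|}\sup|H|$. Summing over $\alpha$ proves (5). $\square$

### *Proof of Lemma 5*

The function $\psi$ is the logarithm of the squared norm of a nowhere vanishing holomorphic vector. It is therefore smooth and subharmonic. We have

$$|\cosh a|^2+|\sinh a|^2=\cosh(2\operatorname{Re}a), \tag{17}$$

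so $0\le\psi\le CK$ on $\{m_\ell\le2K\}$. By Green's identity, $\int\chi\Delta\psi=\int\psi\Delta\chi$. Thus (8) implies (9) for the same $\ell$.

Fix a smooth $\eta:\mathbb C\to[0,1]$ with compact support in $\{|w|<2\}$, equal to 1 on $\{|w|\le1\}$. Define

$$\chi_{\ell,K}=\prod_{i\le\ell}\prod_j\eta(h^i_j/K),$$

extended by zero where $m_\ell=\infty$. The product rule gives

$$|\Delta\chi_{\ell,K}|\le C\,\mathbf 1_{\{m_\ell<2K\}}\sum_{i\le\ell}\sum_jK^{-2}|(h_j^i)'|^2.$$

The term $i=0$ has bounded integral. This proves (8) for $\ell=0$, and we continue by induction.

Let $h=h_j^i$ with $1\le i\le\ell$, and form $\psi$ from $a^i_j$ with $s=K$. Where $m_\ell<2K$,

$$\Delta\psi=\Delta\log(K^2+|h|^2)=\frac{4K^2|h'|^2}{(K^2+|h|^2)^2}\ge\frac4{25}\,\frac{|h'|^2}{K^2}.$$

On this set $\chi_{i-1,2K}=1$. By (9) for layer $i-1$, the integral of this term is at most $CK^i$. Summing proves (8). $\square$

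### *Proof of Lemma 6*

Draw $\theta$ uniformly from $\Theta$, independently of $Z$. Put $K_\ell=K$ for $0\le\ell<L$, and $K_L=t^4$. Let $T_\ell$ be the first time at which $|h^i(Z)|_\infty=K_i$ for some $i\le\ell$. Then $T=T_L\le\dots\le T_0<\infty$. Each $T_\ell$ depends only on $Z$ and the first $\ell$ layers.

Let $E_\ell$ be the event $|h^\ell(Z_{T_\ell})|_\infty=K_\ell$. The event $E_0$ is certain. We show that

$$\Pr(E_\ell\setminus E_{\ell+1})\le CK^{-1/2}\log t\qquad(0\le\ell<L). \tag{18}$$

Put $a=a_1^{\ell+1}$. Outside $E_{\ell+1}$ we have $T_{\ell+1}=T_\ell$, and $|\tanh a(Z)|<t^4$ up to that time. There are two cases.

*Case 1: $|a(Z_{T_\ell})|<\sqrt K$.* Condition on $Z$ and the first $\ell$ layers. On $E_\ell$, these determine an index $j$ with $|h_j^\ell(Z_{T_\ell})|=K$. Given all other parameters, the weight $W_{1j}^{\ell+1}$ must lie in an interval of length at most $2K^{-1/2}$. So this case has probability at most $CK^{-1/2}$.

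*Case 2: $|a(Z_{T_\ell})|\ge\sqrt K$.* Fix $\theta$. Let $\tau$ be the minimum of $T_\ell$ and the first time at which $|a(Z)|=\sqrt K$ or $|\tanh a(Z)|=t^4$. Write $a_\tau=a(Z_\tau)$. In the present case $|a_\tau|=\sqrt K$.

Up to time $\tau$, identity (17) gives

$$\log|\cosh a|\ge|\operatorname{Re}a|-\log(2t^4).$$

The functions $\log|\cosh a|$ and $\operatorname{Re}(a^2)$ are harmonic and bounded along the stopped path. Optional stopping for the first gives $E|\operatorname{Re}a_\tau|\le C\log t$. Since $a(0)$ is real, optional stopping for the second gives

$$E|a_\tau|^2=2E(\operatorname{Re}a_\tau)^2-a(0)^2\le2\sqrt K\,E|\operatorname{Re}a_\tau|\le C\sqrt K\log t.$$

Hence $\Pr(|a_\tau|=\sqrt K)\le CK^{-1/2}\log t$. This proves (18).

Finally, apply the argument of Case 1 to the output weights. The probability that $E_L$ occurs and $|f_\theta(Z_T)-b^{L+1}|<3R$ is at most $CR/t^4\le C/t$. Together with (18), this gives

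$$E_\theta\,\omega(F^c)\le CK^{-1/2}\log t.$$

For $t=2^j$, the probability that (12) fails is therefore at most $C/j^2$. The Borel–Cantelli lemma completes the proof. $\square$

### *Proof of Theorem 4*

We use the following form of the Ohsawa–Takegoshi theorem [9], scaled from the unit bidisc. Let $\varphi$ be plurisubharmonic (psh) on $\mathbb B(R)$, and let $|u_0|<R$. Let $G_0$ be holomorphic on $\{|v|<R\}$, with the right side of (19) finite. Then there is a holomorphic $G$ on $\mathbb B(R)$ with $G(u_0,\cdot)=G_0$ and

$$\int_{\mathbb B(R)}|G|^2e^{-4\varphi}\le C_0R^2\int_{|v|<R}|G_0|^2e^{-4\varphi(u_0,v)}. \tag{19}$$

Here $C_0$ is an absolute constant.

Write $f=f_\theta$ and $\chi_K=\chi_{L-1,K}$. We construct a psh weight that behaves like $\log\max(|v-f(u)|,e^{-t})$ over $I$.

*Step 1: the function $A$.* Let $\psi_j=\log(|\cosh a_j^L|^2+|\sinh a_j^L|^2)$. For $m(u)<\infty$ and $|v|<R$, put

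$$A=\log\Big|(v-f)\prod_j\cosh a_j^L\Big|-\frac12\sum_j\psi_j. \tag{20}$$

The expression inside the modulus is holomorphic, because the product clears the poles of $f$. Where $h^L$ is finite,

$$A=\log|v-f|-\frac12\sum_j\log(1+|h_j^L|^2). \tag{21}$$

Thus $A\le\log(2R)$ everywhere. Over $F$ we have $|v-f|\ge1$ and $|h_j^L|\le t^4$. We can therefore fix $\Lambda=C\log t$ so that $A\le\Lambda$ everywhere, and $A>-\Lambda$ over $F$.

*Step 2: the function $B$.* Define

$$g(u)=\int\log|u-\zeta|\,d\omega(\zeta)-\log|u|.$$

For $u\ne0$, the process $\log|u-Z|$ stopped at $T$ is a submartingale. It is a bounded martingale if $m(u)>K$. Hence $g\ge0$, and $g=0$ on $\{m>K\}$.

The motion leaves $V$ before time $T$, so $g$ dominates the Green function of $V$ with pole at $0$. Fix an open set $V'$ with $I\subset V'\Subset V$. Then $g\ge c_V$ on $V'$, for a constant $c_V>0$. Put

$$B(u)=\Lambda\,(1-2\chi_K(u))-\frac t{c_V}\,g(u).$$

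We have $B\le\Lambda$ everywhere, $B=\Lambda$ on $\{m\ge2K\}$, and $B\le-t$ on $V'$.

*Step 3: the correction.* Define the positive measure

$$\nu=\Big(2\Lambda|\Delta\chi_K|+\frac12\chi_{3K}\sum_j\Delta\psi_j\Big)\,d\mathrm{Area}+\frac{2\pi t}{c_V}\,\omega|_{F^c},$$

and its potential

$$U(u)=\frac1{2\pi}\int\log|u-\zeta|\,d\nu(\zeta),\qquad\Delta U=\nu.$$

This potential is finite everywhere, since $g\ge0$ and $\omega(V)=0$. By Lemma 5, (10) and (12),

$$\nu(\mathbb C)\le C\big(K^{L-1}\log t+K^L+tK^{-1/2}\log^3t\big)\le Ct^{\gamma_L}\log^3t. \tag{22}$$

The support of $\nu$ lies in $\{|u|\le6K\}$, and $\nu$ has a uniformly bounded density on $V$. Therefore

$$U\le C\nu(\mathbb C)\log t\ \text{ for }|u|<R,\qquad U\ge-C(1+\nu(\mathbb C))\ \text{ on }I. \tag{23}$$

*Step 4: the weight.* On $\mathbb B(R)$, define

$$\varphi=\begin{cases}U+\max(A,B,-t),&m(u)<3K,\\ U+\Lambda,&m(u)>2K.\end{cases}$$

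The two formulas agree on the overlap, and the second is psh. For the first, we check the three terms.

- The function $U-t$ is psh.
- The function $U+A$ is psh over $\{m<3K\}$. This follows from (20), since $\Delta U\ge\frac12\sum_j\Delta\psi_j$ there.
- The function $U+B$ is subharmonic outside $F$. The first term of $\nu$ compensates $-2\Lambda\Delta\chi_K$. The last term cancels the integral over $F^c$ in $g$. What remains of $-g$ is $\log|u|-\int_F\log|u-\zeta|\,d\omega$, which is subharmonic outside $F$.

It remains to consider a point over $F$. There $A$ is continuous and exceeds $-\Lambda$. The continuous majorant $\Lambda(1-2\chi_K)$ of $B$ equals $-\Lambda$ at that point. So $A>B$ on a neighbourhood, and $B$ does not enter the maximum. Thus $\varphi$ is psh on all of $\mathbb B(R)$. In particular, the mass of $\omega$ on $F$, which is nearly all of it, needs no compensation.

Let $\kappa_1=Ct^{\gamma_L}\log^4t$. From (21)–(23) and Step 2,

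$$\begin{aligned}\varphi&\le\kappa_1&&\text{on }\mathbb B(R),\\ \varphi&\le\log\max(|v-f(u)|,e^{-t})+\kappa_1&&\text{for }u\in V',\\ \varphi&\ge\log\max(|v-f(u)|,e^{-t})-\kappa_1&&\text{for }u\in I.\end{aligned} \tag{24}$$

*Step 5: the extension.* Take $G_0(v)=v-f(u_0)$. By the last line of (24), the integral on the right of (19) is at most

$$e^{4\kappa_1}\int_{|w|<2R}\frac{|w|^2}{\max(|w|,e^{-t})^4}\le Cte^{4\kappa_1}.$$

So there is an extension $G$ with $\int|G|^2e^{-4\varphi}\le e^{5\kappa_1}$. The first line of (24) and the mean value inequality give $|G|\le e^{5\kappa_1}$ on $\mathbb B(R/2)$.

Now let $u\in I$. The coordinates $(u',w)=(u',v-f(u'))$ preserve volume. Apply the mean value inequality on the set $|u'-u|<c$, $|w|<e^{-t}$. On this set $\varphi\le\kappa_1-t$, so

$$|G(u,f(u))|^2\le Ce^{2t}\,e^{4\kappa_1-4t}\,e^{5\kappa_1}.$$

Since $\kappa_1=o(\kappa)$, this proves (13). $\square$

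### *Proof of Theorem 3*

Let $\theta^*$ satisfy the conclusion of Lemma 6. Let $t$ be the power of two in $[\log N,2\log N)$. For $N\ge N_0$, Theorem 4 applies. Put

$$d=d(\hat\mu,\mu_0),\qquad\delta=\|\hat f-f^*\|,\qquad\varepsilon=Ct^2(d+e^{-t}),$$

with $C\ge1$ as in (5). We prove the deterministic inequality

$$\delta\le e^{C\kappa\log t}\,\varepsilon. \tag{25}$$

It is trivial if $\delta=0$. It is also trivial if $d>d_0$, since $\delta\le2r_0$.

In the remaining case, let $D=(\hat f-f^*)/\delta$, and let $\lambda$ be the $u$-marginal of $\hat\mu$. Split $I$ into at most $3e^{2\kappa}$ intervals of length at most $e^{-2\kappa}$. By (6), one of them, $J$, satisfies

$$\int_JD^2\,d\lambda\ge e^{-3\kappa}. \tag{26}$$

Choose $u_0\in J$, and take $G$ from Theorem 4 for $\theta^*$. By Cauchy's estimates, its first and second derivatives are at most $e^\kappa$ on $\mathbb B(t^3)$. Since $\partial_vG(u_0,\cdot)=1$, we have $|\partial_vG-1|\le1/2$ at all points of $X$ over $J$.

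For holomorphic $H$, write $H^\sharp(z)=\overline{H(\bar z)}$. This function is holomorphic, and equals $\overline H$ at real points.

*First test function.* Apply (5) to $GG^\sharp$. Its integral against $\mu_0$ is at most $e^{2\kappa-2t}$. For $u\in J$,

$$|G(u,\hat f(u))|\ge\tfrac12\delta|D(u)|-e^{\kappa-t}.$$

With (26), this gives $\frac18\delta^2e^{-3\kappa}\le e^{2\kappa}\varepsilon+2e^{2\kappa-2t}$. Hence

$$\delta^2\le e^{6\kappa}\varepsilon. \tag{27}$$

*Second test function.* By Lemma 1 and Bernstein's approximation theorem, there is a real polynomial $p$ of degree at most $C\kappa$ with $\|p-D\|\le e^{-6\kappa}$. Then $\|p\|\le2$, and the Bernstein–Walsh inequality gives $|p|\le e^{C\kappa\log t}$ for $|u|\le R$. Put

$$H=p(u)\,G\,(\partial_vG)^\sharp,\qquad Q(u)=\partial_vG(u,f^*(u)).$$

On the true graph, $|H|\le2e^{2\kappa-t}$. On the estimated graph, Taylor's formula gives

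$$H(u,\hat f(u))=\delta\,pD|Q|^2+O\big(e^{2\kappa}(\delta^2+e^{-t})\big).$$

We have $|Q|\ge1/2$ on $J$ and $|Q|\le e^\kappa$ on $I$. So (26) gives

$$\int pD|Q|^2\,d\lambda\ge\tfrac14e^{-3\kappa}-e^{-4\kappa}\ge e^{-4\kappa}.$$

Applying (5) to $H$, we obtain

$$\delta e^{-4\kappa}\le e^{C\kappa\log t}\varepsilon+Ce^{2\kappa}(\delta^2+e^{-t}).$$

Inserting (27) proves (25).

Finally, $e^{-t}\le1/N$ and $\kappa\log t=O((\log N)^{\gamma_L}(\log\log N)^6)$. Both assertions now follow from Lemma 3. All constants are uniform on $\Theta$, except for the threshold from which (12) holds. This gives the stated dependence of $N_0$. $\square$

### *Proof of Theorem 5*

Let $n$ be the width. Over the same unknowns as in (4), minimize $\|S_0-\Phi\|_{L^2(\mathbb B(nw_0+1))}$, with $S_0$ as in the proof of Lemma 3. Let $d'$ be the distance in this norm between the minimizing $\Phi$ and $\Phi_0$. Since $S_0$ is unbiased at complex frequencies, $E\,d'^2\le C/N$.

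Cauchy's estimates at $\xi=(-\mathrm iw,0)$ give

$$\Big|\int u^jv^le^{wu}\,d(\hat\mu-\mu_0)\Big|\le C_{j,l}\,d'\qquad(|w|\le nw_0). \tag{28}$$

Define $\delta$, $D$ and $\lambda$ as in the preceding proof. It suffices to prove $\delta\le Cd'$ when $\delta>0$ and $d'$ is small. In that case, (28) with $w=0$ gives $\int D^2d\lambda\ge c_1$, by the argument for (6).

Let $Q=\prod_j\cosh a_j^1$, formed with $\theta^*$. Then $1\le Q\le C$ on $I$. The function $Q\cdot(v-f^*)$ is a combination of boundedly many functions $e^{wu}$ and $ve^{wu}$, with bounded coefficients and $|w|\le nw_0$.

By Lemma 1, there is a polynomial $p$ of bounded degree, with bounded coefficients, such that $\|p-D\|\,\|Q\|\le c_1/2$. Then (28) gives

$$\tfrac12c_1\delta\le\delta\int pDQ\,d\lambda=\int pQ\,(v-f^*)\,d(\hat\mu-\mu_0)\le Cd'.\qquad\square$$
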